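# How Far Can Link Switching Move a Subgroup from the Pareto Set? A Commutativity Dichotomy for Quadratic Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Disconnecting a network has been proposed as a way to generate Pareto solutions in distributed multi-objective optimisation. This paper asks where the subgroups settle when the partition changes and agents carry their integrator states from one subgroup to the next. We fix a list of time-invariant, strictly convex quadratic objectives, each held by $m$ agents. Any two agents may be linked, and each graph is held until its subgroups settle. The points that can be approached as $m$ grows form an explicit convex set. They are all Pareto optimal, for every choice of minimisers, exactly when the Hessians are proportional. The largest reachable distance from the Pareto set is bounded in $m$ if the Hessian ratios commute on the invariant subspace generated by the differences of the minimisers. Otherwise it has exact order $\sqrt m$, although the Pareto set does not depend on $m$. Three planar objectives with Hessians arbitrarily close to the identity suffice, and so do $O(\log^6 m)$ rounds of disjoint links. The results hold for the equalizing algorithms of Lu and Tang. They also hold for the fixed-time consensus algorithm of Li and Ding, with long dwell times, a small Newton gain and a safeguarded Hessian inverse.**

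***Index Terms*—Consensus, Pareto optimality, switching graphs, distributed algorithm, multi-agent systems.**

## I. Introduction

A multi-objective problem has a whole set of solutions, which is usually explored by varying the weights of a scalarisation (Miettinen, 1999). In a multi-agent system, the communication graph offers a second means of exploration. Li and Ding (2020) designed a Newton-type algorithm in which fixed-time consensus protocols estimate the average gradient and Hessian. Their Corollary 1 states that each subgroup of a disconnected graph solves its own subproblem, and hence reaches a Pareto solution of the full problem. Their Remark 3 suggests switching the graph to obtain further solutions.

That corollary needs the integrator states of the gradient estimator to sum to zero within each subgroup. This is true if the partition never changes, but generally false after a switch. Such sensitivity of dynamic average consensus is well known (Kia et al., 2019). However, it does not settle the question that matters for multi-objective problems, since a subgroup that misses its own optimum might still stop at another Pareto solution. We therefore ask *which points can be produced by switching links alone, and how far from the Pareto set they can lie.*

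For quadratic objectives, we show that a subgroup settles at a Hessian-weighted mean of values inherited from earlier subgroups. This is the update of Pairwise and Subset Equalizing (Lu et al., 2011; Lu and Tang, 2018). For scalar decisions, Lu et al. (2011) proved that the estimates stay between the extreme minimisers. For vector decisions, a single matrix-weighted mean can leave the convex hull of its arguments (Chamberlain and Leamer, 1976). The quadratic Lyapunov function of Lu and Tang (2018) then bounds each estimate by $O(\sqrt N)$ in a network of $N$ agents. This bound allows the energy of the whole network to collect in one agent, although each update dissipates energy. To our knowledge, it was not known whether this can happen.

Reachability under scalar averaging has been studied by Häggström (2012) and Gollin et al. (2024), who use the duality between a schedule and its reversal. Mishchenko and Pshenichka (2017), Czartowski et al. (2023) and Fritz and Rivera (2025) showed that two large groups can almost exchange their values by pairwise averaging. We borrow both the duality and their counterflow schedule, run with unequal capacities as in the plate model of chromatography (Martin and Synge, 1941). In these scalar models no value ever exceeds the initial maximum. The new observation is that matrix weights turn the schedule into an almost lossless spectral splitter, and that two non-commuting splitters can concentrate energy.

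Our contributions concern time-invariant quadratic objectives, each held by $m$ agents that may be linked arbitrarily.

1) The closure of the set of reachable points, over all $m$, is determined exactly (Theorem 1). Pareto optimality survives switching, for all minimisers and all $m$, if and only if the Hessians are proportional (Corollary 1).

2) The worst distance from the Pareto set is either $O(1)$ or $\Theta(\sqrt m)$, according to a commutativity test (Theorem 2). Thus the Lyapunov bound has the right order for every instance that fails the test.

3) These excursions are realised by the continuous-time algorithm, with long dwell times, a safeguarded inverse and a gain condition independent of $m$ (Corollary 2).

Section II formulates the problem, and Section III contains the analysis. Section IV gives two examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm. The maps $\mathrm{sign}(s)$ and $\mathrm{sig}(s)^p=\mathrm{sign}(s)|s|^p$ act entrywise. The positive constants $c$ and $C$ may change from line to line.

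## II. Problem Formulation

### A. Graph Theory

The agents communicate over a piecewise constant undirected graph, and $\mathcal N_i$ is the current neighbour set of agent $i$. A *subgroup* $\mathcal M$ is a connected component. If $|\mathcal M|\ge2$, the second smallest eigenvalue of its Laplacian is denoted by $\lambda_2$. A *matching* is a graph whose subgroups have at most two agents. For a linked pair, $\lambda_2=2$.

### B. Problem Formulation

*Assumption 1:* There are $K$ objectives on $\mathbb R^n$, with fixed weights $\omega_k>0$, such that
$$\omega_kf_k(z)=\tfrac12(z-a_k)^TH_k(z-a_k),\qquad \mu I\preceq H_k=H_k^T\preceq\Lambda I,\quad \mu>0. \tag{1}$$
Each objective is held by $m$ agents, so $N=Km$. Any pair of agents may be linked.

The index of the objective held by agent $i$ is its *type*, written $[i]$. A point is Pareto optimal if no other point improves one objective without worsening another. Let $\mathcal P$ be the set of these points.

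*Lemma 1 (Miettinen, 1999):* Under Assumption 1, $z\in\mathcal P$ if and only if $\sum_k\theta_kH_k(z-a_k)=0$ for some $\theta_k\ge0$ with $\sum_k\theta_k=1$.

In particular, $\mathcal P$ is compact, contains every $a_k$, and does not depend on $m$.

Fix positive gains $\alpha,\beta,\gamma,\eta,\kappa,\tau$ and exponents $0<p<1<q$. Put $\Gamma_g(s)=\alpha\,\mathrm{sig}(s)^p+\beta\,\mathrm{sig}(s)^q+g\,\mathrm{sign}(s)$. For the objectives (1), the estimator of the time derivative in algorithm (4) of Li and Ding (2020) stays at zero. The rest of the algorithm is
$$\dot\rho_i=\sum_{j\in\mathcal N_i}\Gamma_\gamma(\varrho_j-\varrho_i),\qquad \varrho_i=\rho_i+H_{[i]}(x_i-a_{[i]}), \tag{2a}$$
$$\dot\varsigma_i=\sum_{j\in\mathcal N_i}\Gamma_\eta(\varsigma_j-\varsigma_i), \tag{2b}$$
$$\dot x_i=\sum_{j\in\mathcal N_i}\Gamma_\kappa(x_j-x_i)-\tau\Psi(\varsigma_i)\varrho_i, \tag{2c}$$
with $\rho_i(0)=0$, $\varsigma_i(0)=H_{[i]}$ and $\Psi(\varsigma)=\varsigma^{-1}$. Solutions are understood in the sense of Filippov. Since (2b) acts entrywise, $\varsigma_i$ need not be invertible during a transient, so we safeguard the inverse.

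*Assumption 2:* The map $\Psi$ is bounded and continuous, and $\Psi(S)=S^{-1}$ for symmetric $S$ with $\mu I\preceq S\preceq\Lambda I$.

*Remark 1:* The objectives (1) satisfy Assumptions 2–4 of Li and Ding (2020) for all positive gains, so the failures found below occur within their problem class. No safeguard is needed in the example of Section IV-B.

*Definition 1:* A *configuration* assigns a value $y_i\in\mathbb R^n$ to each agent. A *meeting* of $\mathcal M$ is the update
$$y_i\leftarrow\Big(\sum_{j\in\mathcal M}H_{[j]}\Big)^{-1}\sum_{j\in\mathcal M}H_{[j]}y_j,\qquad i\in\mathcal M. \tag{3}$$
A *round* applies (3) to all subgroups of one graph, and a *schedule* is a finite sequence of rounds. The set $\mathcal R_m$ consists of all values that an agent can hold after a schedule started from $y_i=a_{[i]}$. The *worst excursion* is
$$D_m=\sup_{z\in\mathcal R_m}\mathrm{dist}(z,\mathcal P).$$

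Update (3), with this initialisation, is Subset Equalizing with fixed membership (Lu and Tang, 2018). Our aim is to determine $\mathcal R_m$ and $D_m$ for large $m$.

## III. Reachability and Excursion Analysis

We first show that (3) describes where the subgroups of (2) settle. We then identify the reachable points, and finally the order of $D_m$.

### A. Settled States of the Subgroups

For algorithm (2), define $y_i=a_{[i]}-H_{[i]}^{-1}\rho_i$. Then
$$y_i(0)=a_{[i]},\qquad \varrho_i=H_{[i]}(x_i-y_i).$$
By (2a), the sum of $H_{[i]}y_i$ over a subgroup is constant while the graph is fixed.

*Lemma 2:* Under Assumptions 1 and 2, there is $\tau_0>0$, depending only on $\mu$ and $\Lambda$, with the following property. Let the graph be fixed from time $t_0$. Let $\mathcal M$ be a subgroup whose matrices $\varsigma_i(t_0)$ are symmetric with spectrum in $[\mu,\Lambda]$. If $|\mathcal M|\ge2$, assume
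$$\tau\le\tau_0\min\{\alpha,\beta\}\lambda_2. \tag{4}$$
Then the solutions on $\mathcal M$ exist for all $t\ge t_0$, and the $\varsigma_i$ reach their mean in finite time. Both $x_i$ and $y_i$ converge to the value (3) computed from $y(t_0)$. These statements are uniform over bounded sets of initial states.

*Proof:* Let $|\mathcal M|\ge2$ and put $\ell=\min\{\alpha,\beta\}\lambda_2$. Stack the variables over $\mathcal M$, and let $\perp$ denote the deviation from the mean. Write $w$ and $u$ for the coupling terms in (2a) and (2c). Each sums to zero over the agents.

Let $E(x)$ be the sum of $\int_0^s\Gamma_\kappa$ over the entries $s$ of the differences $x_i-x_j$ along the edges. Then $E$ is convex and $-u\in\partial E(x)$, so $\dot E=-u^T\dot x$ almost everywhere. Since $s\Gamma_g(s)\ge\min\{\alpha,\beta\}s^2$,
$$w^T\varrho\le-\ell\|\varrho^\perp\|^2,\qquad \tfrac\ell2\|x^\perp\|^2\le E\le\|u\|\|x^\perp\|. \tag{5}$$
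In particular, $\|u\|^2\ge\ell E/2$.

Since $\Psi$ is bounded and $\dot\varrho_i=w_i+H_{[i]}\dot x_i$,
$$\tfrac{d}{dt}\big(E+\tfrac12\|\varrho\|^2\big)\le-\tfrac12\|u\|^2+C\|\varrho\|^2.$$
Hence $\varrho$, $\int\|u\|^2$ and $x$ are bounded on bounded intervals. In the Frobenius norm, (2b) gives $\frac{d}{dt}\|\varsigma^\perp\|^2\le-c\|\varsigma^\perp\|^{1+p}$. After a finite time, therefore, all $\varsigma_i$ equal their conserved mean $S$, and $\Psi(\varsigma_i)=S^{-1}$.

From that time on, let $\bar\varrho$ be the mean of the $\varrho_i$, and put
$$U=\|u\|,\qquad X=\tau\|\varrho^\perp\|,\qquad Y=\tau|\mathcal M|^{1/2}\|\bar\varrho\|,$$
$$V_1=\tfrac\tau2\|\varrho^\perp\|^2,\qquad V_2=\tfrac\tau2|\mathcal M|\,\bar\varrho^TS^{-1}\bar\varrho.$$
Substitute $\dot x_i=u_i-\tau S^{-1}\varrho_i^\perp-\tau S^{-1}\bar\varrho$, and use (5) and $\sum_iu_i=\sum_iw_i=0$. This gives
$$\begin{aligned}
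\dot E&\le-U^2+c_1UX,\\
\dot V_1&\le-(\ell/\tau)X^2+c_1X(U+X+Y),\\
\dot V_2&\le-c_2Y^2+c_1Y(U+X),
\end{aligned}$$
where $c_1$ and $c_2$ depend only on $\mu$ and $\Lambda$.

Take $V=E+V_1+\epsilon V_2$ with $\epsilon=c_2/c_1^2$. Then $\epsilon c_1YU\le\frac12U^2+\frac12\epsilon c_2Y^2$. Every remaining positive term contains $X$, and is absorbed when $\ell/\tau\ge1/\tau_0$ with $\tau_0$ small enough. Thus $\dot V\le-c(U^2+X^2+Y^2)$, and the right-hand side is at most a negative multiple of $V$.

It follows that $x^\perp$ and $\varrho$ decay exponentially. Hence $x_i-y_i\to0$, and conservation of $\sum_iH_{[i]}y_i$ identifies the common limit as (3). For a single agent, $U=X=0$ and $V_2$ alone gives the conclusion. All the estimates are uniform over bounded sets. ■

The hypothesis on $\varsigma_i$ holds at time zero, and it holds again after each sufficiently long dwell. By induction, (2) follows any schedule whose subgroups satisfy (4), to any prescribed accuracy, if the dwell times are long enough.

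*Remark 2:* If the graph is fixed from the start, or if the $\rho_i$ are reset to zero at each switch, then $y_i(t_0)=a_{[i]}$. Under the hypotheses of Lemma 2, each subgroup then converges to its own weighted optimum, which is Pareto optimal by Lemma 1. This is the situation covered by Corollary 1 of Li and Ding (2020).

### B. Points Reachable by Switching

Define the *Hessian ratios* $A_k=H_1^{-1}H_k$. Let $\mathcal U$ be the smallest subspace that contains all $a_k-a_1$ and is invariant under all $A_k$. Let $\mathcal W$ be the possibly empty set of common left eigenvectors of the $A_k$, and put
$$\mathcal B=\Big\{z\in a_1+\mathcal U:\ \nu^Tz\le\max_k\nu^Ta_k\ \text{ for all }\nu\in\mathcal W\Big\}. \tag{6}$$

The substitution $z\mapsto H_1^{1/2}(z-a_1)$ preserves the form of (1), (3) and (6), and changes distances by bounded factors. After it, $a_1=0$, $H_1=I$, and $A_k=H_k$ is symmetric. Both $\mathcal U$ and $\mathcal U^\perp$ are then invariant under every $H_k$, so $\mathcal P$ and $\mathcal R_m$ lie in $\mathcal U$. The orthogonal projection of a common eigenvector onto $\mathcal U$ is either zero or a common eigenvector. We may therefore restrict everything to $\mathcal U$ and work in *normal coordinates*:
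$$a_1=0,\qquad H_1=I,\qquad \mathcal U=\mathbb R^n.$$
The case $\mathcal U=\{0\}$ is trivial.

In these coordinates, let $\mathcal U_1,\dots,\mathcal U_d$ be the maximal common eigenspaces of the $H_k$. They are mutually orthogonal. Let $\pi_r$ be the orthogonal projection onto $\mathcal U_r$, and let $\mathcal U_0$ be the orthogonal complement of their sum. Then (6) reads
$$\mathcal B=\mathcal U_0\times\prod_{r=1}^d\mathrm{conv}\{\pi_ra_1,\dots,\pi_ra_K\}. \tag{7}$$
Thus $\mathcal B$ is bounded exactly when the $A_k$ commute on $\mathcal U$.

*Theorem 1:* Under Assumption 1, the closure of $\bigcup_m\mathcal R_m$ equals $\mathcal B$, and $\mathcal P\subseteq\mathcal B$. Every point of $\mathcal B$ can be approached by an agent of any prescribed type, using only matchings.

*Proof:* Use normal coordinates. If $H_k\nu=h_k\nu$ for all $k$, then (3) gives the new value
$$\nu^Ty_i=\sum_{j\in\mathcal M}h_{[j]}\nu^Ty_j\Big/\sum_{j\in\mathcal M}h_{[j]},$$
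which is a convex combination of the old ones. Hence $\mathcal R_m\subseteq\mathcal B$. The same calculation and Lemma 1 give $\mathcal P\subseteq\mathcal B$.

Conversely, let $\mathcal C_k$ be the closure of the set of values that an agent of type $k$ can obtain through matchings, for some $m$. Two schedules can be run on disjoint sets of agents and followed by one more meeting. Therefore, for $y\in\mathcal C_k$ and $y'\in\mathcal C_l$,
$$y'+(H_k+H_l)^{-1}H_k(y-y')\in\mathcal C_k\cap\mathcal C_l. \tag{8}$$
For $k=l$, this shows that the closed set $\mathcal C_k$ contains midpoints, so it is convex. The matrix in (8) has eigenvalues in $(0,1)$. Iterating (8) with $y'$ fixed therefore gives $y'\in\mathcal C_k$. So all the $\mathcal C_k$ equal one closed convex set $\mathcal C$, which contains every $a_k$, including $a_1=0$.

Put $G_k=(I+H_k)^{-1}H_k$. This matrix is symmetric positive definite and has the same invariant subspaces as $H_k$. By (8),
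$$y+G_k(y'-y)\in\mathcal C\qquad\text{for all }y,y'\in\mathcal C. \tag{9}$$
Taking $y=0$ shows that the span of $\mathcal C$ is invariant under every $H_k$. It is therefore $\mathbb R^n$, and $\mathcal C$ has nonempty interior.

A closed convex set with nonempty interior is the intersection of its tangent half-spaces, that is, its supporting half-spaces at points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Let $y$ be such a point, with outer normal $\nu$. By (9), $(G_k\nu)^T(y'-y)\le0$ for all $y'\in\mathcal C$. So $G_k\nu$ is also an outer normal at $y$, and must be parallel to $\nu$. This holds for every $k$, so $\nu\in\mathcal W$. The tangent half-space contains every $a_k$, and hence contains $\mathcal B$. Therefore $\mathcal B\subseteq\mathcal C$. ■

In large networks, switching can thus approach every Pareto solution without any change of weights. Usually it also produces points that are not Pareto optimal.

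*Corollary 1:* Fix the Hessians in Assumption 1. Then $\mathcal R_m\subseteq\mathcal P$ for all $m$ and all $a_1,\dots,a_K$ if and only if the $H_k$ are proportional.

*Proof:* Choose coordinates with $H_1=I$. If all the $H_k$ are scalar, then $\mathcal P=\mathrm{conv}\{a_k\}$ and (3) is a convex combination.

Otherwise, some $H_l$ has orthogonal eigenvectors $v_1,v_2$ with different eigenvalues. Take $a_1=v_1+v_2$ and $a_k=0$ for $k\ge2$. Then $v_1\in\mathcal U=a_1+\mathcal U$. Each $\nu\in\mathcal W$ is orthogonal to $v_1$ or to $v_2$, so $\nu^Tv_1\in\{0,\nu^Ta_1\}$. Hence $v_1\in\mathcal B$.

If $v_1\in\mathcal P$, Lemma 1 gives $\theta_1v_2=\sum_{k\ge2}\theta_kH_kv_1$. The inner product with $v_1$ forces $\theta_k=0$ for $k\ge2$, and then $v_2=0$, a contradiction. Since $\mathcal P$ is closed, Theorem 1 gives reachable points outside it. ■

### C. Excursions from the Pareto Set

We continue in normal coordinates, with constants independent of $m$. Equip the configurations with the inner product
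$$\langle y,y'\rangle_H=\sum_iy_i^TH_{[i]}y_i',$$
and call $\|y\|_H^2$ the *energy*. A round is the orthogonal projection onto the configurations that are constant on each subgroup. A schedule is therefore a linear contraction $W$ that fixes constant configurations. Its adjoint $W^*$ is the same schedule run backwards.

Expanding the squares shows that, if $\|u\|_H=\|u'\|_H$ and $\langle Wu,u'\rangle_H\ge\|u\|_H^2-\epsilon$, then
$$\|Wu-u'\|_H^2\le2\epsilon,\qquad \|W^*u'-u\|_H^2\le2\epsilon. \tag{10}$$
So it is enough to *spread* the energy of a few agents over many with little loss, and then reverse the schedule. The basic step is the following splitter.

*Lemma 3:* Let $P$ be the orthogonal projection onto an eigenspace of $H_k$. There is a constant $C$ such that, for every integer $b\ge1$, some schedule of at most $Cb$ matchings has the following property. It acts on a block $\mathcal I$ of $b$ agents of type 1 and on at most $Cb$ auxiliary agents. If the block holds $v$ and the auxiliary agents hold zero, then the result is within $Cb^{1/4}\|v\|$, in $\|\cdot\|_H$, of the configuration in which

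- the block $\mathcal I$ holds $(I-P)v$;
- a set of $b$ auxiliary agents of type 1 holds $Pv$;
- all other agents hold zero.

*Proof:* Let $h_1<\dots<h_{\bar r}$ be the distinct eigenvalues of $H_k$, with eigenprojections $P_r$, and put $h_0=0$. Fix an integer $L$ with $L(h_r-h_{r-1})\ge1$ for all $r$. Define
$$d_r=\lfloor Lbh_r\rfloor,\qquad \mathcal J_r=\{d_r+1,\dots,d_r+b\}.$$
The windows $\mathcal J_r$ are disjoint from each other and from $\mathcal I=\{1,\dots,b\}$.

Take *mobile* agents $i=1,\dots,d_{\bar r}+b$ of type 1 and *column* agents $j=1,\dots,Lb$ of type $k$. Let mobile agent $i$ meet column agent $j$ in round $i+j-1$. This defines a schedule $W$ of $O(b)$ matchings.

The eigenspaces of $H_k$ evolve independently. Consider a scalar coordinate $y$ in the eigenspace of $h=h_r$. Assign mass $y$ to a mobile agent and mass $hy$ to a column agent. A meeting pools the two masses and returns the fraction $1/(1+h)$ to the mobile agent.

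Mass is thus transported like a random token. After meeting $(i,j)$, the token passes to $(i,j+1)$ with probability $1/(1+h)$, and otherwise to $(i+1,j)$. A unit mass starting in mobile agent $i$ ends in mobile agent $i'$ with probability $\Pr(i+Z=i')$. Here $Z$ is a sum of $Lb$ independent geometric variables on $\{0,1,\dots\}$, each with mean $h$ and variance $h(1+h)$. If every agent of $\mathcal I$ starts with unit mass, the final mass in $\mathcal J_r$ is
$$\mathbb E\max\{b-|Z-d_r|,0\}\ge b-1-\sqrt{Lbh(1+h)}\ge b-C\sqrt b. \tag{11}$$

Let $\iota v$ be the configuration with $v$ on $\mathcal I$. Let $\Sigma v$ be the one with $P_rv$ on $\mathcal J_r$ for each $r$. Both vanish elsewhere and have energy $b\|v\|^2$. By (11), $\langle W\iota v,\Sigma v\rangle_H\ge(b-C\sqrt b)\|v\|^2$. Hence (10) gives, for every $v$,
$$\|W\iota v-\Sigma v\|_H+\|W^*\Sigma v-\iota v\|_H\le Cb^{1/4}\|v\|. \tag{12}$$

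Let $P=P_r$. First run $W$, which produces $\Sigma v$ up to the error in (12). Set aside the agents of $\mathcal J_r$, whose ideal value is $Pv$, and give their places to $b$ unused agents of type 1 holding zero. The ideal configuration of the participating agents is now $\Sigma(I-P)v$. Running $W^*$ turns it into $\iota(I-P)v$, again up to the error in (12). Since schedules are contractions, the final error is at most the sum of the two. ■

Repeating one splitter achieves nothing more. Alternating two non-commuting splitters reduces the amplitude indefinitely, and their losses can be made summable.

*Lemma 4:* Suppose that $H_k$ and $H_l$ do not commute. There are a unit vector $e$, an integer $M$ and a constant $C_0$ with the following property. For every $0<\delta\le1/2$, there is a set of at most $C_0\delta^{-2}$ agents, containing a set $\mathcal I$ of $M$ agents of type 1, and on it a configuration $u'$ and a schedule $W$ of at most $C_0\log^6(1/\delta)$ matchings such that
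$$\max_i\|u_i'\|\le\delta,\qquad \sum_{i\in\mathcal I}e^T(W^*u')_i\ge M/2. \tag{13}$$

*Proof:* **Step 1: An invariant plane.** We use the standard geometry of two projections (Halmos, 1969). Some eigenprojections $P$ of $H_k$ and $Q$ of $H_l$ do not commute. If $PQP$ were a projection, then
$$\|QPv-PQPv\|^2=v^TPQPv-\|PQPv\|^2=0$$
for all $v$. Then $QP=PQP$ would be symmetric, and $P$ and $Q$ would commute. So $PQP$ has a unit eigenvector $e=Pe$ with eigenvalue $\cos^2\vartheta$, where $0<\vartheta<\pi/2$.

The plane spanned by $e$ and $Qe$ is invariant under $P$ and $Q$. On it, they are the orthogonal projections onto two lines at angle $\vartheta$. A vector of this plane in the range or kernel of one projection is split by the other into two orthogonal parts. Their lengths are $\cos\vartheta$ and $\sin\vartheta$ times its own, in some order. Let $\zeta_-$ and $\zeta_+$ be the smaller and larger of these two factors, so that $0<\zeta_-\le\zeta_+<1$.

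**Step 2: The cascade.** We define ideal configurations $u^0,u^1,\dots$, whose nonzero entries all belong to agents of type 1. In $u^0$, the $M$ agents of $\mathcal I$ hold $e$ and all others hold zero.

At stage $s=0,1,\dots$, call an agent *active* if $\|u_i^s\|>\delta$. Group the active agents by value. Cut each group into blocks of size
$$b_s=M(s+1)^5$$
and at most one smaller block. Apply Lemma 3 to all blocks in parallel, with unused auxiliary agents, using $Q$ for even $s$ and $P$ for odd $s$. Let $W_s$ be this schedule and $u^{s+1}$ its ideal output. Every $u^s$ has energy $M$.

An active value at stage $s$ has been split exactly $s$ times. It lies on one of two fixed lines and has length $\cos^r\vartheta\,\sin^{s-r}\vartheta$ for some $0\le r\le s$. So there are at most $4(s+1)$ active values, each of length at most $\zeta_+^s$. No agent is active after $J=O(\log(1/\delta))$ stages. Put $u'=u^J$ and $W=W_{J-1}\cdots W_0$. The number of rounds is $O(MJ^6)$.

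The nonzero entries of $u'$ have lengths in $(\zeta_-\delta,\delta]$, so there are at most $M(\zeta_-\delta)^{-2}$ of them. Splitting a block of size $b$ adds $b$ nonzero entries and uses $O(b)$ auxiliary agents. Hence $O(M\delta^{-2})$ agents are used in total.

**Step 3: The error.** A block of size $b$ with value $v$ contributes a squared error of at most $C\sqrt b\,\|v\|^2$, and different blocks use disjoint agents. The full blocks have total energy at most $M$, and there are at most $4(s+1)$ smaller blocks. Therefore
$$\begin{aligned}
\|W_su^s-u^{s+1}\|_H^2&\le C\Big(\frac{M}{\sqrt{b_s}}+4(s+1)\zeta_+^{2s}\sqrt{b_s}\Big)\\
&= C\sqrt M\Big((s+1)^{-5/2}+4(s+1)^{7/2}\zeta_+^{2s}\Big).
\end{aligned}$$
The square roots of these bounds are summable in $s$. Since each $W_s$ is a contraction, $\|Wu^0-u'\|_H\le CM^{1/4}$, with $C$ independent of $M$ and $\delta$. Fix $M$ so large that this is at most $\sqrt M/2$. Then
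$$\sum_{i\in\mathcal I}e^T(W^*u')_i=\langle Wu^0,u'\rangle_H\ge M-\tfrac12\sqrt M\,\|u'\|_H=M/2.\qquad■$$

*Theorem 2:* Let Assumption 1 hold.

(i) If $A_1,\dots,A_K$ commute on $\mathcal U$, then $D_m$ is nondecreasing and converges to the finite limit $\max_{z\in\mathcal B}\mathrm{dist}(z,\mathcal P)$.

(ii) Otherwise, there are $c,C>0$, depending only on the data in (1), such that
$$c\sqrt m\le D_m\le C\sqrt m$$
for all sufficiently large $m$. The lower bound is attained by a schedule of $O(\log^6m)$ matchings.

*Proof:* Part (i) follows from (7), Theorem 1 and the inclusion $\mathcal R_m\subseteq\mathcal R_{m+1}$.

For (ii), use normal coordinates, and let $\Lambda$ now bound the transformed Hessians. The upper bound is the Lyapunov argument of Lu and Tang (2018): the energy is initially $O(m)$ and never increases, while $0=a_1\in\mathcal P$.

For the lower bound, recall from the proof of Theorem 1 that $\mathcal B$ contains a closed ball, say with centre $z^0$ and radius $R>0$. Take $e$, $M$ and $C_0$ from Lemma 4, and put
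$$\xi=\frac{R\sqrt M}{4\sqrt{\Lambda C_0}}.$$
By Theorem 1 and compactness of the ball, there are $m_0$ and $T_0$ with the following property. For any type and any target in the ball, a team of $m_0$ agents per type can bring one agent of that type within $\xi$ of the target, in at most $T_0$ matchings. Neither number depends on $m$.

Let $\delta=\sqrt{m_0C_0/m}$, which is at most $1/2$ for large $m$. Lemma 4 requires at most $C_0\delta^{-2}=m/m_0$ agents. Give each of them a separate team and the target $z^0+(R/\delta)u_i'$, which lies in the ball by (13). Run these preparations in parallel. On the prepared agents, the resulting configuration differs from the target configuration by at most
$$\xi\sqrt{\Lambda C_0}/\delta=R\sqrt M/(4\delta)$$
in $\|\cdot\|_H$.

Now run $W^*$, which is a contraction and fixes constant configurations. By (13) and the Cauchy–Schwarz inequality, the final values satisfy
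$$\sum_{i\in\mathcal I}e^T(y_i-z^0)\ge\frac{RM}{2\delta}-\sqrt M\cdot\frac{R\sqrt M}{4\delta}=\frac{RM}{4\delta}.$$
Some agent therefore has $\|y_i-z^0\|\ge R/(4\delta)=R\sqrt m/(4\sqrt{m_0C_0})$. Since $\mathcal P$ is bounded independently of $m$, the lower bound follows. The number of rounds is at most $T_0+C_0\log^6(1/\delta)$. ■

*Corollary 2:* Let Assumptions 1 and 2 hold, let $\tau\le2\tau_0\min\{\alpha,\beta\}$, and suppose that the $A_k$ do not commute on $\mathcal U$. There is $c>0$ such that the following holds for all large $m$ and all initial states $x_i(0)$. Some switching signal, consisting of $O(\log^6m)$ matchings with the last held forever, makes one agent of (2) converge to a point at distance at least $c\sqrt m$ from $\mathcal P$, along every solution.

*Proof:* Every linked pair satisfies (4). Apply Lemma 2 successively to the schedule of Theorem 2, with dwell times long enough that the accumulated error is at most half the excursion. ■

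*Remark 3:* The displaced agent cannot detect the failure from its own variables, since its gradient estimate and its disagreement with its neighbour both tend to zero. Moreover, switching afterwards to the complete graph brings every agent to the global weighted optimum, by Lemma 2. Asymptotic convergence results therefore do not reveal the excursion.

*Remark 4:* The number of rounds cannot be reduced below $\log_2m-O(1)$. After $T$ matchings, a value is determined by meetings among at most $2^T$ agents. The energy bound for those agents limits its size to $O(2^{T/2})$.

*Remark 5:* Identical copies of the objectives are not essential for the lower bound. Perturb each agent's minimiser by at most $\epsilon$ and its Hessian by at most $\epsilon/\log^6m$. Each matching then changes by $O(\epsilon/\log^6m)$ in operator norm, so the whole schedule changes by $O(\epsilon)$. The initial configuration has norm $O(\sqrt m)$, so the final one changes by $O(\epsilon\sqrt m)$. The Pareto set remains in a fixed ball. For a small $\epsilon$ independent of $m$, the excursion is thus still of order $\sqrt m$.

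## IV. Examples

Both examples use unit weights and are computed exactly.

### A. A Dominated Point after One Switch

Let $K=2$, with
$$H_1=I,\quad a_1=(4,4),\qquad H_2=\mathrm{diag}(1,3),\quad a_2=(0,0).$$
By Lemma 1, $\mathcal P$ is the arc $\{(4\theta,\,4\theta/(3-2\theta)):0\le\theta\le1\}$.

A linked pair of different types settles at $(2,1)\in\mathcal P$. Now link its type 2 member to an unused agent of type 2. The new subgroup has its own optimum at the origin, but it settles at $(1,0.5)$. There $(2f_1,2f_2)=(21.25,\,1.75)$, whereas the point $(1.1,0.42)$ gives $(21.2264,\,1.7392)$. The settled point is therefore dominated.

Here $\mathcal B=[0,4]^2$, so large networks can approach every point of this square. With two objectives, $A_1=I$ and $A_2$ always commute, and the excursions are always bounded.

### B. Three Almost Isotropic Objectives

For $0<\epsilon<1/2$, let
$$H_1=I,\qquad H_2=\begin{pmatrix}1+\epsilon&0\\0&1-\epsilon\end{pmatrix},\qquad H_3=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix},$$
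and take any minimisers that are not all equal. The eigenvectors of $H_2$ are the axes and those of $H_3$ are the diagonals, so no line is invariant under both. Hence $\mathcal U=\mathbb R^2$ and $\mathcal W$ is empty.

By Theorems 1 and 2, the points reachable for some $m$ are dense in the plane, and $D_m=\Theta(\sqrt m)$, with constants depending on $\epsilon$ and the minimisers. At $\epsilon=0$, in contrast, $D_m=0$ for every $m$.

Under (2b), each entry of $\varsigma_i$ stays within the range of the initial values of that entry over the network. Thus $\|\varsigma_i-I\|\le2\epsilon<1$ at all times. Corollary 2 therefore applies here with the ordinary inverse, that is, to the unmodified algorithm.

## V. Conclusion

For time-invariant quadratic objectives held by many agents that may be linked arbitrarily, we have determined where subgroups can settle under switching. Proportional Hessians keep every settled state Pareto optimal. Hessian ratios that commute on $\mathcal U$ confine the states to a product of polytopes. In every other case, link switching alone can move an agent a distance of order $\sqrt N$ from a fixed Pareto set, and this order is sharp. When disconnection is used to explore the Pareto set, the integrator states should therefore be reset at each switch.

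Our upper bounds concern settled states, and do not cover fast switching or time-varying objectives. The lower bound uses a designed schedule with unrestricted links. It remains open how large the excursions can be when the links must belong to a fixed graph of bounded degree, or are chosen at random.
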